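\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\HG}{H^1_{\Gamma_0}(\Omega)}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Event-triggered sampling of a filtered boundary damping\\ preserves the exponential stability of the wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multidimensional wave equation whose Neumann boundary control is held constant between updates. The main theorem of Baudouin, Marx, Tarbouriech and Valein on this problem states convergence to a neighbourhood of the origin, for regular data and under a multiplier condition. Here we sample a filtered boundary velocity instead of the velocity itself, and we retune the filter once per unit of time. Consider any bounded Lipschitz domain and any bounded nonnegative gain for which the continuous damping is exponentially stable. We prove that the origin is then globally exponentially stable in the energy space, at any prescribed rate below the continuous one, and that no datum of finite energy produces Zeno behavior. The retuning uses either norms of the state or an observer fed by the boundary displacement. We also prove two obstructions. For a string with a positive integer gain, no choice of sampling instants stabilizes the unfiltered law. In every dimension, exponential stability with a uniform $L^2$ bound on the control excludes a dwell time independent of the data.
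\end{abstract}

\section{Introduction}

A Neumann feedback proportional to the velocity makes the energy of a wave decay exponentially, under a multiplier condition \cite{KZ} or under the geometric control condition \cite{BLR}. In an \emph{event-triggered} implementation \cite{Tab}, the control is frozen until some measured error reaches a threshold. One then has to prove that the decay survives and that the updates do not accumulate in finite time (the \emph{Zeno phenomenon}).

These questions are well understood for bounded control operators. In-domain damping of waves is treated in \cite{KBT}. Baudouin and Ervedoza \cite{BE} showed that event-triggering preserves exponential stability for skew-adjoint generators, bounded control and observation operators, and data in the domain of the generator. Baloul, Baudouin, Ervedoza, Liard and Lissy \cite{BBELL} removed the skew-adjointness and the regularity of the data and added an observer, still with bounded control and observation operators. For boundary control of hyperbolic equations and beams, most results concern one space dimension; see \cite{EGMP,RD,WCWWK}.

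The closest work is that of Baudouin, Marx, Tarbouriech and Valein \cite{BMTV}, who sample the boundary velocity of a multidimensional wave. Their main theorem states that solutions with data in $H^2\times H^1$ converge to a neighbourhood of the origin. It requires a multiplier geometry with separated boundary parts, a gain proportional to $(x-x_0)\cdot\nu$, and a matrix inequality. The size of the neighbourhood is proportional to a constant added to the threshold in order to exclude the Zeno phenomenon. They also remark that a decaying constant leads to a convergence that is not uniform in the data.

We obtain global exponential stability of the origin itself, for all data of finite energy. The domain is only Lipschitz, the two boundary parts may touch, and the sole stability assumption is that the continuous damping is exponentially stable. Every rate below the continuous one is reached with a fixed threshold parameter, and the continuous rate itself is reached with decreasing parameters. We know of no earlier result of this kind for a multidimensional boundary damping.

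The price is a change in the control law: the velocity is filtered before it is sampled, and the filter is retuned periodically. Some change is unavoidable if all gains are to be covered (Theorem~\ref{th:raw}).

Several ingredients are borrowed. Using the stability of the continuous loop as a black box follows \cite{BE}. Waiting times in triggering rules are standard, see for instance \cite{SF}. The energy created by holding a force is a classical concern in haptics \cite{CS}. Our Lyapunov functional is a relative energy in the sense of \cite{Daf}. What is specific to this paper is the combination of a self-tuned filter with a threshold that grows with the age of the sample, and the trace estimates that make a waiting time harmless at finite energy.

Section~\ref{sec:pb} describes the system and the control law. Section~\ref{sec:main} states and proves the stability results. Section~\ref{sec:ill} gives the two obstructions and concludes. The trace estimates are proved in the Appendix.

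\medskip
\noindent{\bf Notation:} $\Omega\subset\mathbb R^n$ is a bounded connected Lipschitz domain with outward normal $\nu$. Its boundary is the disjoint union of measurable sets $\Gamma_0$ and $\Gamma_1$, where $\Gamma_0$ has positive surface measure. The gain $\alpha\in L^\infty(\Gamma_1)$ is nonnegative. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Omega)$, and $\HG$ for the functions of $H^1(\Omega)$ that vanish on $\Gamma_0$. The state and input spaces are
\[
H=\HG\times L^2(\Omega),\quad \|(z,\zeta)\|_H^2=\|\nabla z\|^2+\|\zeta\|^2,
\qquad U=L^2(\Gamma_1,\alpha\,d\sigma).
\]
The norm of $U$ is written $|\cdot|$, and the trace operator is omitted. We fix $\kappa\ge1$ such that
\begin{equation}\label{trace}
|f|^2\le\kappa\,\|f\|\,\|\nabla f\|\qquad\text{for all }f\in\HG.
\end{equation}
Such a constant exists by \cite[Theorem 1.5.1.10]{Gri} and Poincar\'e's inequality.

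\section{Problem Statement}\label{sec:pb}

We consider
\begin{equation}\label{wave}
\left\{
\begin{array}{ll}
\partial_t^2z-\Delta z=0&\text{in }\mathbb R_+\times\Omega,\\
z=0&\text{on }\mathbb R_+\times\Gamma_0,\\
\partial_\nu z=u=-\alpha v&\text{on }\mathbb R_+\times\Gamma_1,\\
(z,\partial_tz)(0)=X_0=(z_0,z_1)\in H,
\end{array}\right.
\end{equation}
with input $v(t)\in U$. The state is $X=(z,\partial_tz)$, the energy is $E=\frac12\|X\|_H^2$, and $p(t)=z(t)|_{\Gamma_1}$ is the boundary displacement.

Let us recall the functional setting. We say that $X=(z,\zeta)\in\HG^2$ \emph{has input} $v\in U$ if $\Delta z\in L^2(\Omega)$ and
\[
\langle\Delta z,\varphi\rangle+\langle\nabla z,\nabla\varphi\rangle=-\langle v,\varphi\rangle_U\qquad\text{for all }\varphi\in\HG.
\]
We then set $\mathcal LX=(\zeta,\Delta z)$. Taking $\varphi=\zeta$ gives
\begin{equation}\label{green}
\langle\mathcal LX,X\rangle_H=-\langle v,\zeta\rangle_U.
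\end{equation}
Let $A_0$ and $A$ be the restrictions of $\mathcal L$ to the states with input $0$ and with input $\zeta|_{\Gamma_1}$, respectively. By the Lax--Milgram and Lumer--Phillips theorems, $A_0$ generates a unitary group $S_0$ and $A$ generates a contraction semigroup $S$ (see \cite[Section 3.9]{TW}). The semigroup $S$ describes the continuous damping $u=-\alpha\partial_tz$.

If $Y_0\in D(A)$ and $y(t)\in U$ is the boundary velocity of $S(t)Y_0$, then
\begin{equation}\label{diss}
\|S(t)Y_0\|_H^2+2\int_0^t|y|^2=\|Y_0\|_H^2,\qquad 2\int_0^\infty|\dot y|^2\le\|AY_0\|_H^2 .
\end{equation}
The identity follows from \eqref{green}, and the inequality follows by applying the identity to difference quotients in time. Our stability assumption is
\begin{equation}\label{ES}
\|S(t)\|\le Me^{-\omega t}\qquad\text{for all }t\ge0.
\end{equation}
It always holds with $M=1$ and $\omega=0$. It holds with $\omega>0$ in the setting of \cite{BMTV}, and in the more general settings of \cite{KZ,BLR}.

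For a constant input $v$, the Lax--Milgram theorem gives a unique state $X_v$ with input $v$ and $\mathcal LX_v=0$. The unique finite energy solution of \eqref{wave} is then $X(t)=X_v+S_0(t)(X_0-X_v)$. We call it \emph{regular} if $X_0-X_v\in D(A_0)$. In that case $X$ and $p$ are $C^1$ in time, $X(t)$ has input $v$, and $\dot X=\mathcal LX$. Every solution is a uniform limit in $H$ of regular ones. Piecewise constant inputs are handled by concatenation.

\begin{problem}\label{pb}
Find an event-triggered law generating a piecewise constant input $v$ and ensuring, for every $X_0\in H$:
\begin{itemize}
\item[$(i)$] existence and uniqueness of the closed-loop solution;
\item[$(ii)$] $E(t)\le Ce^{-2\delta t}E(0)$, with $C$ and $\delta>0$ independent of $X_0$;
\item[$(iii)$] finitely many updates in each bounded time interval.
\end{itemize}
\end{problem}

Our law works in cycles $[j,j+1)$, $j=0,1,\dots$, with threshold parameters $\gamma_j\in(0,\frac14]$. Set $R_j=\|X(j)\|_H$. If $R_j=0$, then $v=0$ during the cycle. Otherwise the cycle has two phases. We use the convention $\inf\emptyset=+\infty$.

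\medskip\noindent\emph{Tuning phase.} We apply $v=0$ on $[j,j+h_j)$, where
\begin{equation}\label{tune}
h_j=\min\Big\{1,\ \inf\big\{s>0:\ \|X(j+s)-X(j)\|_H\ge\gamma_jR_j\big\}\Big\}.
\end{equation}
This is a relative triggering rule of the type used in \cite{Tab,BE}. Here it only measures the time scale of the state.

\medskip\noindent\emph{Damping phase.} We drop the index $j$ from $\gamma$, $R$, $h$. From $t_0=j+h$ until $j+1$, we run the filter
\begin{equation}\label{filter}
h\dot q=p-q,\qquad q(t_0)=p(t_0),\qquad w=\dot q=\frac{p-q}{h},
\end{equation}
and we apply
\begin{equation}\label{hold}
v(t)=w(t_k)\qquad\text{for }t\in[t_k,t_{k+1}).
\end{equation}
Formally $h\dot w+w=\dot p$, so $w$ is a filtered boundary velocity. It is continuous in $U$ for every finite energy solution. Along the solution with input frozen at $w(t_k)$, define
\[
F_k(t)=|w(t)-w(t_k)|^2-\gamma R^2\min\Big\{1,\frac{t-t_k}{h}\Big\}.
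\]
On a general Lipschitz domain, the sampling instants are given by
\begin{equation}\label{ruleL}
t_{k+1}=\inf\{t\ge t_k+\tau:\ F_k(t)=0\},\qquad \tau=\exp\Big(-\frac{500\kappa^2}{\gamma h}\Big).
\end{equation}
The equality sign matters. If the threshold is already exceeded at $t_k+\tau$, the rule waits until the error meets it again.

A much longer waiting time is possible if
\begin{equation}\label{smooth}
\Gamma_1\text{ is of class }C^2\text{ and is a union of connected components of }\partial\Omega .
\end{equation}
This includes the separated geometry of \cite{BMTV}, and the string $\Omega=(0,L)$ with $\Gamma_1=\{L\}$. Under \eqref{smooth} one may use instead
\begin{equation}\label{ruleS}
t_{k+1}=\inf\{t\ge t_k+\tau:\ F_k(t)\ge0\},\qquad \tau=(c\gamma h)^m,\qquad
m=\begin{cases}1&\text{if }n=1,\\3&\text{if }n\ge2.\end{cases}
\end{equation}
The constant $c\in(0,1)$ is fixed in \eqref{defc} and depends only on $\Omega$, $\Gamma_1$, $\alpha$ and $\kappa$. With both rules, instants $t_k\ge j+1$ are discarded.

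From now on, \emph{the closed loop} means \eqref{wave} and \eqref{tune}--\eqref{hold}, either with rule \eqref{ruleL} or, when \eqref{smooth} holds, with rule \eqref{ruleS}.

\section{Main Results}\label{sec:main}

We first state the stability theorem, which answers item $(ii)$ of Problem~\ref{pb}. We then settle items $(i)$ and $(iii)$, prove the stability theorem, and remove the interior measurements.

\subsection{Stability and convergence theorem}

\begin{theorem}\label{th:main}
Assume \eqref{ES} with $\omega\ge0$, and set $\mu_j=8Me^{\omega}\sqrt{\kappa\gamma_j}$. For every $X_0\in H$ and every $t\ge0$, the solution of the closed loop satisfies
\begin{equation}\label{track}
\|X(t)-S(t)X_0\|_H\le M\Big(\prod_{0\le j\le t}(1+\mu_j)-1\Big)e^{-\omega t}\|X_0\|_H .
\end{equation}
Moreover, the following statements hold.
\begin{itemize}
\item[(a)] Let $0<\delta<\omega$, and let $\gamma_j=\gamma$ for all $j$, with
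\begin{equation}\label{gamma}
0<\gamma\le\frac{(\omega-\delta)^2}{64\,\kappa M^2e^{2\omega}} .
\end{equation}
Then the origin is globally exponentially stable:
\begin{equation}\label{GES}
E(t)\le M^2e^{2(\omega-\delta)}\,e^{-2\delta t}E(0),\qquad \int_0^\infty|v|^2\le C\,E(0),
\end{equation}
with $C$ independent of $X_0$.
\item[(b)] If $\sum_j\mu_j\le\log(1+\eps)$, then $E(t)\le(1+\eps)^2M^2e^{-2\omega t}E(0)$.
\item[(c)] If $\sum_j\sqrt{\gamma_j}<\infty$ and $S(t)Y\to0$ for every $Y\in H$, then the origin is globally asymptotically stable, even if $S$ is not exponentially stable.
\end{itemize}
\end{theorem}

\begin{remark}
Condition \eqref{gamma} replaces the matrix inequality of \cite{BMTV}. It can always be met, and it implies $\gamma\le\frac14$. The law contains no additive offset: multiplying $X_0$ by a nonzero scalar does not change the sampling instants.
\end{remark}

\subsection{Well-posedness of the closed-loop system}

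\begin{theorem}\label{th:wp}
For every $X_0\in H$, the closed loop has a unique solution
\[
z\in C^0(\mathbb R_+;\HG)\cap C^1(\mathbb R_+;L^2(\Omega)).
\]
In each cycle with $R_j>0$, the sampling instants are at least $\tau$ apart, where $\tau>0$ is known at the end of the tuning phase. In particular there is no Zeno phenomenon.
\end{theorem}

\begin{proof}
Suppose that the solution is constructed up to time $j$. If $R_j=0$, it stays at zero. Otherwise $h_j>0$, because $S_0$ is strongly continuous, and so $\tau>0$.

Given $X(t_k)$ and $q(t_k)$, the constant input $w(t_k)\in U$ determines unique continuous functions $X$, $p$, $q$ and $w$ for $t\ge t_k$. Hence $F_k$ is continuous and $t_{k+1}\in[t_k+\tau,+\infty]$ is uniquely defined. Time $j+1$ is reached after at most $1+1/\tau$ such steps. We conclude by induction on $j$.
\end{proof}

The waiting time makes this proof immediate. The difficulty is to show that it does not destroy stability, although a state of finite energy may contain frequencies far above $1/\tau$.

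\subsection{Closed-loop stability}

Theorem~\ref{th:main} rests on an estimate over one cycle, which does not use \eqref{ES}.

\begin{proposition}\label{prop}
Let $\gamma\in(0,\frac14]$, $h\in(0,1]$ and $R>0$ satisfy
\begin{equation}\label{hyp}
\|X_0\|_H\le R,\qquad \|S_0(s)X_0-X_0\|_H\le\gamma R\quad\text{for }0\le s\le h.
\end{equation}
Apply $v=0$ on $[0,h)$, then the damping phase with parameters $\gamma,h,R$ on $[h,1)$, using rule \eqref{ruleL} or, under \eqref{smooth}, rule \eqref{ruleS}. Then, for $0\le t\le1$,
\[
\|X(t)-S(t)X_0\|_H\le8\sqrt{\kappa\gamma}\,R,\qquad \|X(t)\|_H^2\le2R^2,\qquad\int_0^1|v|^2\le6R^2 .
\]
\end{proposition}

\begin{proof}
By homogeneity we take $R=1$. Write
\[
v_k=w(t_k),\qquad s_k=t_{k+1}-t_k,\qquad g_k(s)=w(t_k+s)-v_k,\qquad e=w-v.
\]
Here $g_k$ is defined for all $s\ge0$ by keeping the input frozen at $v_k$. Thus $e(t)=g_k(t-t_k)$ on $[t_k,t_{k+1})$. For $t\in[t_K,t_{K+1}]$ with $t\le1$, the accumulated sampling error is
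\[
B(t)=h\sum_{k<K}|g_k(s_k)|^2+h\,|g_K(t-t_K)|^2+\int_h^t|e|^2 .
\]

\noindent$\bullet$ \emph{First step: a Lyapunov functional.}
Let $Y(t)=S(t)Y_0$ with $Y_0\in D(A)$. Let $y$ be its boundary velocity, and set $d=w-y$. Define
\[
V=\|X-Y\|_H^2+h|d|^2-h|e|^2 .
\]
Suppose first that $X$ is regular on $[t_k,t_{k+1})$. The state $X-Y$ has input $v-y=d-e$ and boundary velocity $\dot p-y=d+h\dot w$. Moreover $\dot w=\dot d+\dot y=\dot e$. Hence \eqref{green} gives
\[
\frac12\frac{d}{dt}\|X-Y\|_H^2=-\langle d-e,d+h\dot w\rangle_U
=-|d|^2+\langle d,e-h\dot y\rangle_U-h\langle d,\dot d\rangle_U+h\langle e,\dot e\rangle_U ,
\]
and therefore
\begin{equation}\label{Vdot}
\dot V=-2|d|^2+2\langle d,e-h\dot y\rangle_U\le-|d|^2+|e-h\dot y|^2 .
\end{equation}
The integrated form of \eqref{Vdot} extends to all finite energy solutions. Indeed, approximate $X(t_k)$ by regular data, keeping the interval and the value $w(t_k)=v_k$ fixed. Then $X$, $p$ and $w$ converge uniformly, by \eqref{trace} and \eqref{filter}.

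At $t_{k+1}$ the error $e$ is reset to zero, so $V$ increases by $h|g_k(s_k)|^2$. We sum over the intervals and use $w(h)=e(h)=0$. For $Y=0$ we obtain
\begin{equation}\label{en0}
\|X(t)\|_H^2+h|w(t)|^2+\int_h^t|w|^2\le1+B(t).
\end{equation}
For general $Y$, using also \eqref{diss}, we obtain
\begin{equation}\label{enY}
\|X(t)-Y(t)\|_H^2\le\|X(h)-Y(h)\|_H^2+h|y(h)|^2+2B(t)+h^2\|AY_0\|_H^2 .
\end{equation}

\noindent$\bullet$ \emph{Second step: $B\le3\gamma$ on $[h,1]$.}
We have $B(h)=0$. Assume that $t_K<1$ and that $B\le3\gamma$ on $[h,t_K]$. We extend this bound up to $\min\{t_{K+1},1\}$. By \eqref{en0} and $v=w-e$,
\begin{equation}\label{ind}
\|X\|_H^2+h|w|^2\le2\ \text{ on }[h,t_K],\qquad\int_0^{t_K}|v|^2\le6 .
\end{equation}
For $k\le K$, set $\psi_k(s)=p(t_k+s)-p(t_k)-sv_k$, again with frozen input. By \eqref{filter},
$hg_k(s)+\int_0^sg_k=\psi_k(s)$. Solving this equation gives $\int_0^sg_k=h^{-1}\int_0^se^{-(s-r)/h}\psi_k(r)\,dr$, whence
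\begin{equation}\label{gpsi}
h|g_k(s)|\le|\psi_k(s)|+\frac1h\int_0^s|\psi_k| .
\end{equation}

\emph{Case of rule \eqref{ruleL}.}
After $t_k$, the solution is the sum of the free wave issued from $X(t_k)$ and of the response to $v_k$ from rest. Let $\pi_k(s)$ be the increment of the boundary displacement of the free wave. Lemma~\ref{lem:step} gives
$|\psi_k(s)|\le|\pi_k(s)|+3\kappa s|v_k|$.
By Lemma~\ref{lem:hardy}, \eqref{ind} and the Cauchy--Schwarz inequality, for $s\le h$,
\begin{gather*}
|\psi_k(s)|\le\sqrt s\,\big(\sqrt{2\kappa}\,\|X(t_k)\|_H+3\kappa\sqrt h\,|v_k|\big)\le5\kappa\sqrt s,\\
\Big(\int_0^h\frac{|\psi_k(s)|^2}{s^2}\,ds\Big)^{1/2}\le\sqrt{112\kappa}\,\|X(t_k)\|_H+3\kappa\sqrt h\,|v_k|\le16\kappa .
\end{gather*}
The last term of \eqref{gpsi} is thus at most $\frac{10}{3}\kappa s^{3/2}/h$. The norm of this function in $L^2((0,h),ds/s^2)$ is less than $3\kappa$. Consequently
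\begin{equation}\label{gbounds}
h|g_k(s)|\le9\kappa\sqrt s\quad(s\le h),\qquad\int_0^h\frac{h^2|g_k(s)|^2}{s^2}\,ds<400\kappa^2 .
\end{equation}

Put $s_*=\gamma h^2/(81\kappa^2)\le h$ and $\xi=\kappa^2/(\gamma h)\ge4$. The first bound in \eqref{gbounds} gives $|g_k|^2\le\gamma$ on $[0,s_*]$. Since $s_*\ge1/(81\xi^2)\ge e^{-100\xi}$ and $\tau=e^{-500\xi}$, we have $\log(s_*/\tau)\ge400\xi$.

If $F_k(t_k+s)$ were positive for all $s\in[\tau,s_*]$, the integral in \eqref{gbounds} would be at least $\gamma h\log(s_*/\tau)\ge400\kappa^2$. Hence $F_k(t_k+s)\le0$ for some $s\in[\tau,s_*]$. If $s_k>s_*$, this continuous function of $s$ has no zero in $[\tau,s_k)$, so it is negative on that whole interval. In all cases,
\[
|g_k|^2\le\gamma\ \text{ on }[0,s_k),\qquad h|g_k(s_k)|^2\le\gamma s_k\ \text{ if }s_k<\infty,
\]
where the second inequality comes from $F_k(t_{k+1})=0$. Each of the three terms of $B$ is therefore at most $\gamma$ up to $\min\{t_{K+1},1\}$.

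\smallskip
\emph{Case of rule \eqref{ruleS}.}
Note that $\tau\le h$. Consider the auxiliary input equal to $v$ before $t_K$, to $v_K$ on $[t_K,t_K+\tau)$, and to $0$ afterwards. By \eqref{ind}, its squared $L^2$ norm is at most $8$. In particular $\sum_{k\le K}\tau|v_k|^2\le8$. By Lemma~\ref{lem:step}, the corresponding state has norm at most $\sqrt2+2\sqrt{2\kappa}$ at all times. Lemma~\ref{lem:osc} thus applies with $D^2\le26\kappa$.

Let $\bar g_k=\max_{[0,\tau]}|g_k|$. By \eqref{gpsi}, $h\bar g_k\le2\max_{[0,\tau]}|\psi_k|$. With the constant $C_0$ of Lemma~\ref{lem:osc}, we choose
\begin{equation}\label{defc}
c=\frac1{16(26\kappa C_0+8)} .
\end{equation}
Since $\tau\le\tau^{1/m}=c\gamma h$, we get
\[
h\sum_{k\le K}\bar g_k^2\le\frac8h\big(26\kappa C_0\tau^{1/m}+8\tau\big)\le\frac\gamma2 .
\]
For $\tau<s\le s_k$, the rule gives $|g_k(s)|^2\le\gamma\min\{1,s/h\}$. Hence $h|g_k(s)|^2\le h\bar g_k^2+\gamma s$ for all $s\le s_k$, and the first two terms of $B$ add up to at most $3\gamma/2$. The third is at most $\gamma+\tau\sum_{k\le K}\bar g_k^2\le3\gamma/2$.

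\smallskip
In both cases the induction reaches $t=1$ in finitely many steps. Then \eqref{ind} holds with $t_K$ replaced by $1$, which proves the last two estimates of the proposition.

\medskip
\noindent$\bullet$ \emph{Third step: choice of the reference solution.}
Set $\bar X=h^{-1}\int_0^hS_0(s)X_0\,ds$. Then $\bar X\in D(A_0)$ and $hA_0\bar X=S_0(h)X_0-X_0$. Since $S_0$ is unitary, \eqref{hyp} gives
\[
\|\bar X\|_H\le1,\qquad h\|A_0\bar X\|_H\le\gamma,\qquad\|X(t)-\bar X\|_H\le\gamma\quad(0\le t\le h).
\]
By \eqref{trace}, the boundary velocity $\bar y$ of $\bar X$ satisfies $h|\bar y|^2\le\kappa\gamma$.

Take $Y_0=(I-hA)^{-1}\bar X$ and $G=Y_0-\bar X=hAY_0$. The state $G$ has input $y(0)$ and boundary velocity $y(0)-\bar y$, and $h\mathcal LG=G-hA_0\bar X$. So \eqref{green} reads
\[
\|G\|_H^2+h|y(0)|^2=\langle hA_0\bar X,G\rangle_H+h\langle y(0),\bar y\rangle_U .
\]
Let $b=\sqrt{2\kappa\gamma}$, and note that $\gamma\le b/2$. The Cauchy--Schwarz inequality gives
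\[
\|G\|_H^2+h|y(0)|^2\le\gamma^2+\kappa\gamma\le b^2 .
\]
It follows, using \eqref{diss}, that
\begin{gather*}
\|X(t)-Y(t)\|_H\le\gamma+\|G\|_H+t\|AY_0\|_H\le3b\qquad(0\le t\le h),\\
\sqrt h\,|y(h)|\le\sqrt h\,|y(0)|+h\|\dot y\|_{L^2(\mathbb R_+;U)}\le b+b/\sqrt2\le\sqrt3\,b .
\end{gather*}
Since $2B\le6\gamma\le3b^2$, inequality \eqref{enY} yields $\|X-Y\|_H^2\le(9+3+3+1)b^2$ on $[h,1]$. Thus $\|X-Y\|_H\le4b$ on $[0,1]$. Finally $\|Y(t)-S(t)X_0\|_H\le\|Y_0-X_0\|_H\le b+\gamma$, so that
\[
\|X(t)-S(t)X_0\|_H\le\tfrac{11}{2}\,b\le8\sqrt{\kappa\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By \eqref{tune}, Proposition~\ref{prop} applies in every cycle with $R_j>0$. Its conclusions are trivial when $R_j=0$. For $t\in[j,j+1]$, write
\begin{equation}\label{tele}
X(t)-S(t)X_0=X(t)-S(t-j)X(j)+\sum_{i<j}S(t-i-1)\big(X(i+1)-S(1)X(i)\big).
\end{equation}
Together with \eqref{ES}, this gives
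\[
e^{\omega t}\|X(t)-S(t)X_0\|_H\le P_{j+1}-P_0,\qquad\text{where }P_j=M\|X_0\|_H+\sum_{i<j}\mu_ie^{\omega i}R_i .
\]
Evaluating at the end of each cycle shows that $e^{\omega j}R_j\le P_j$ for all $j$. Hence $P_{j+1}\le(1+\mu_j)P_j$, and \eqref{track} follows. In particular,
\[
\|X(t)\|_H\le M\prod_{0\le j\le t}(1+\mu_j)\,e^{-\omega t}\|X_0\|_H .
\]
This proves (b). Under \eqref{gamma} we have $\mu_j\le\omega-\delta$, so the product is at most $e^{(\omega-\delta)(t+1)}$. Together with $\int_0^\infty|v|^2\le6\sum_jR_j^2$, this proves (a).

For (c), take $M=1$ and $\omega=0$. The last display gives $\|X(t)\|_H\le C\|X_0\|_H$, which is stability. Applying \eqref{track} from an integer time $J$ and using $S(t-J)X(J)\to0$, we get
\[
\limsup_{t\to\infty}\|X(t)\|_H\le C\Big(\prod_{j\ge J}(1+\mu_j)-1\Big)\|X_0\|_H .
\]
The right-hand side tends to $0$ as $J\to\infty$.
\end{proof}

\subsection{Feasibility with boundary measurements only}

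The rule of \cite{BMTV} monitors the energy at all times. Ours uses interior information only in the tuning phases, and an observer can supply it. Let $\hat X=(\hat z,\partial_t\hat z)$ solve the wave equation with zero initial data and
\[
\hat z=0\ \text{ on }\Gamma_0,\qquad\partial_\nu\hat z=-\alpha v+\alpha\,\partial_t(p-\hat z)\ \text{ on }\Gamma_1 .
\]
Precisely, $\hat X\in C^0(\mathbb R_+;H)$, $\hat X(0)=0$, and for all $\varphi\in\HG$ and $t\ge0$,
\begin{equation}\label{obs}
\langle\partial_t\hat z(t),\varphi\rangle+\int_0^t\big(\langle\nabla\hat z,\nabla\varphi\rangle+\langle v,\varphi\rangle_U\big)+\langle\hat z(t)-p(t)+p(0),\varphi\rangle_U=0 .
\end{equation}

\begin{theorem}\label{th:obs}
Make the assumptions of Theorem~\ref{th:main}(a), and fix an integer $J$ with $M^2e^{-2\omega J}\le\frac12$. Apply $v=0$ on $[0,J)$ and set $\rho=2\big(\int_0^J|\partial_t(p-\hat z)|^2\big)^{1/2}$. For $j\ge J$, run the cycles with
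\[
R_j=\|\hat X(j)\|_H+\frac{4M\rho}{\gamma}e^{-\omega j},\qquad
h_j=\min\Big\{1,\inf\big\{s>0:\|\hat X(j+s)-\hat X(j)\|_H\ge\tfrac12\gamma R_j\big\}\Big\}.
\]
This law measures only $p$. For every $X_0\in H$ it has a unique solution, without Zeno phenomenon, and $E(t)\le Ce^{-2\delta t}E(0)$ with $C$ independent of $X_0$.
\end{theorem}

\begin{proof}
Subtracting the weak formulations of \eqref{wave} and of the continuously damped equation shows that $X(t)-S(t)X_0$ solves \eqref{obs}. If $f$ is the difference of two solutions $\hat z$, then $(\int_0^tf,f(t))$ is a classical solution of $\dot Z=AZ$ with $Z(0)=0$, so $f=0$. Therefore
\[
\hat X(t)=X(t)-S(t)X_0 .
\]
The identity in \eqref{diss} extends to $H$ by density. It gives $\rho^2=2(\|X_0\|_H^2-\|S(J)X_0\|_H^2)$, so $\|X_0\|_H\le\rho\le\sqrt2\,\|X_0\|_H$.

The case $X_0=0$ is trivial. Otherwise $R_j>0$ and $h_j>0$, and the proof of Theorem~\ref{th:wp} applies. Moreover $\|X(j)\|_H\le R_j$, and for $s\le h_j$,
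\[
\|X(j+s)-X(j)\|_H\le\tfrac12\gamma R_j+2M\rho e^{-\omega j}\le\gamma R_j .
\]
So Proposition~\ref{prop} applies in every cycle $j\ge J$. We also have $R_j\le\|X(j)\|_H+Ce^{-\omega j}\|X_0\|_H$ and $\|X(t)\|_H=\|X_0\|_H$ on $[0,J]$. Identity \eqref{tele}, started at time $J$, then gives
\[
e^{\omega j}R_j\le C\|X_0\|_H+(\omega-\delta)\sum_{J\le i<j}e^{\omega i}R_i .
\]
By induction $R_j\le Ce^{-\delta j}\|X_0\|_H$. We conclude with $\|X\|_H^2\le2R_j^2$ on $[j,j+1]$.
\end{proof}

\section{Illustration and conclusion}\label{sec:ill}

Two exact computations explain the form of the control law.

\subsection{Sampling the unfiltered velocity}

Let $\Omega=(0,L)$ and $\Gamma_1=\{L\}$. The law of \cite{BMTV} holds the velocity measured just before each update:
\begin{equation}\label{raw}
u=-\alpha z_1(L)\ \text{ on }[0,t_1),\qquad u=-\alpha\,\partial_tz(t_k^-,L)\ \text{ on }[t_k,t_{k+1}),\quad k\ge1.
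\end{equation}

\begin{theorem}\label{th:raw}
Let $\alpha$ be a positive integer, and let $z_0(x)=\beta x$, $z_1=0$ with $\beta\ne0$. For every choice of instants $0<t_1<t_2<\cdots$, the solution of the string equation under \eqref{raw} satisfies $E(t)\ge E(0)$ as long as it is defined.
\end{theorem}

\begin{proof}
Let $a(t)=(\partial_tz-\partial_xz)(t,L)$ be the incoming wave. D'Alembert's formula gives $a=-\beta$ on $[0,2L)$ and
\[
a(t+2L)=-a(t)-2u(t),\qquad\partial_tz(t,L)=a(t)+u(t),\qquad E(t)=\frac14\int_t^{t+2L}a^2 .
\]
We have $u=0$ on $[0,t_1)$. Suppose that $u$ takes its values in $\beta\mathbb Z$ on $[0,t_k)$. Then, on $[0,t_k+2L)$, the function $a$ is piecewise constant and its values are odd multiples of $\beta$. So the next value of $u$ also lies in $\beta\mathbb Z$. By induction $a^2\ge\beta^2$, whence $E(t)\ge L\beta^2/2=E(0)$.
\end{proof}

For $\alpha=1$, the continuous damping brings every solution to rest in time $2L$. Theorem~\ref{th:main} then provides every exponential rate, whereas no triggering rule stabilizes \eqref{raw}.

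\begin{remark}
This example shows that \cite[Theorem 1]{BMTV} needs a qualification. Its hypotheses can be met on a string with $\alpha=1$ and a small threshold parameter. Yet for large $\beta$ the solution above stays away from any given bounded set. The datum is smooth, but it violates the compatibility condition $\partial_\nu z_0=-\alpha z_1$, which that statement does not list. Every update that changes $u$ creates a similar mismatch, since continuity of $z$ in $H^2(\Omega)$ would force $u$ to be continuous. This is why we work at finite energy. None of our proofs relies on the results of \cite{BMTV}.
\end{remark}

\subsection{The dwell time must depend on the data}

We return to a general Lipschitz domain. Let $(\varphi_i)$ be an orthonormal basis of $L^2(\Omega)$ with $-\Delta\varphi_i=\lambda_i^2\varphi_i$, $\lambda_i>0$, under Dirichlet conditions on $\Gamma_0$ and Neumann conditions on $\Gamma_1$. An obstruction of the same kind as the next one, for an anti-damped system with bounded control operator, appears in \cite{BBELL}.

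\begin{theorem}\label{th:low}
There are $C>0$ and infinitely many indices $i$ with the following property. Let $X_0=(0,\varphi_i)$, and let $v$ be constant on each of $N$ intervals partitioning $[0,T]$. If $\|X(T)\|_H\le\frac12$, then
\[
N\int_0^T|v|^2\ge\lambda_i/C .
\]
Hence no piecewise constant law satisfying estimates of the form \eqref{GES} has a dwell time independent of $X_0$.
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_i$ and $\varphi=\varphi_i$. The free wave $S_0(t)X_0$ has norm $1$ and boundary velocity $\cos(\lambda t)\varphi$. By polarization of \eqref{green} and density,
\[
\langle X(T),S_0(T)X_0\rangle_H=1-\int_0^T\langle v,\varphi\rangle_U\cos(\lambda t)\,dt .
\]
On an interval of length $\ell$, the integral of $\cos(\lambda t)$ has modulus at most $\min\{\ell,2/\lambda\}\le\sqrt{2\ell/\lambda}$. The Cauchy--Schwarz inequality gives
\[
\frac14\le|\varphi|^2\,\frac{2N}{\lambda}\int_0^T|v|^2 .
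\]

It remains to bound $|\varphi_i|$ along a subsequence. The heat semigroup with these boundary conditions is sub-Markovian, and Nash's inequality holds on $\Omega$. So its norm from $L^2$ to $L^\infty$ is at most $Ct^{-n/4}$ for $t\le1$ \cite[Section 2.4]{Dav}. Taking $t=\Lambda^{-2}$ gives $\sum_{\lambda_i\le\Lambda}\varphi_i(x)^2\le C\Lambda^n$ almost everywhere in $\Omega$, and this bound passes to the traces. Thus $\sum_{\lambda_i\le\Lambda}|\varphi_i|^2\le C\Lambda^n$. By min--max comparison with a Dirichlet cube inside $\Omega$, the sum has at least $\Lambda^n/C$ terms for large $\Lambda$. At least half of them are therefore bounded by a constant independent of $\Lambda$.
\end{proof}

For these data and large $\lambda_i$, rule \eqref{tune} gives $h_0\ge\gamma/\lambda_i$. Rule \eqref{ruleS} therefore makes $O(\lambda_i^m)$ updates in the first cycle. For the string, this is the order of the lower bound.

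\subsection{Conclusion}

Whenever the continuous boundary damping is exponentially stable, event-triggered sampling of a suitably filtered velocity is globally exponentially stable in the energy space. The loss in decay rate is arbitrarily small, the Zeno phenomenon is excluded, and boundary measurements suffice.

Several questions remain open. Our waiting time is explicit in each cycle, but we do not bound it from below uniformly in $j$, and the last sample of a cycle may fall close to its end. We do not know whether a polynomial waiting time is possible on all Lipschitz domains, or whether the exponent $3$ in \eqref{ruleS} can be lowered. Finally, Theorem~\ref{th:raw} does not settle the unfiltered law for other gains or in higher dimensions.

\section{Appendix}

\begin{lemma}[Response to a constant input]\label{lem:step}
If $X_0=0$ and $v$ is constant, then $\|X(s)\|_H\le2\sqrt{\kappa s}\,|v|$ and $|p(s)|\le2\kappa s|v|$.
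\end{lemma}

\begin{proof}
Let $Q=\max_{[0,s]}\|X\|_H$. For $t\le s$ we have $\|z(t)\|\le sQ$, so $|p(t)|\le\sqrt{\kappa s}\,Q$ by \eqref{trace}. By \eqref{green} and density, $\|X(t)\|_H^2=-2\langle v,p(t)\rangle_U$. Hence $Q\le2\sqrt{\kappa s}\,|v|$, and both bounds follow.
\end{proof}

\begin{lemma}[A Hardy inequality for free waves]\label{lem:hardy}
If $v=0$, then
\[
|p(s)-p(0)|^2\le2\kappa s\|X_0\|_H^2,\qquad\int_0^\infty\frac{|p(s)-p(0)|^2}{s^2}\,ds\le112\kappa\|X_0\|_H^2 .
\]
\end{lemma}

\begin{proof}
The function $f=z(s)-z(0)$ satisfies $\|f\|\le s\|X_0\|_H$ and $\|\nabla f\|\le2\|X_0\|_H$. The first bound follows from \eqref{trace}.

For $l\in\mathbb Z$, project the solution on the eigenfunctions with $2^l\le\lambda_i<2^{l+1}$. Let $b_l$ be the constant $H$ norm of the projected solution, and let $f_l$ be the projection of $f$. Then $\sum_lb_l^2=\|X_0\|_H^2$ and
\[
\|f_l\|\le sb_l,\qquad\|\nabla f_l\|\le2b_l,\qquad2^l\|f_l\|\le\|\nabla f_l\|\le2^{l+1}\|f_l\| .
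\]
With $\theta(r)=\min\{r,1/r\}^{1/2}$, inequality \eqref{trace} gives $|f_l|\le2\sqrt{\kappa s}\,\theta(2^ls)b_l$. Since $\sum_l\theta(2^ls)\le2/(1-2^{-1/2})\le7$, the Cauchy--Schwarz inequality yields
\[
|p(s)-p(0)|^2\le28\kappa s\sum_l\theta(2^ls)\,b_l^2 .
\]
We divide by $s^2$, integrate, and use $\int_0^\infty\theta(r)\,dr/r=4$.
\end{proof}

The last lemma is a variant of Tataru's $H^{2/3}$ trace estimate for the Neumann problem \cite{Tat}. Boundary layers of the width used below also appear for eigenfunctions in \cite{BHT}. We give a direct multiplier proof of the form that we need.

\begin{lemma}[Oscillation of the trace]\label{lem:osc}
Assume \eqref{smooth}, and let $m$ be as in \eqref{ruleS}. There is $C_0=C_0(\Omega,\Gamma_1,\alpha)$ with the following property. Let $X$ solve \eqref{wave} on $[0,4]$ with a piecewise constant input, and set $D^2=\max_{[0,4]}\|X\|_H^2+\int_0^4|v|^2$. If $0<\tau\le1$ and the points $t_k\in[0,1]$ are at least $\tau$ apart, then
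\[
\sum_k\max_{0\le s\le\tau}|p(t_k+s)-p(t_k)|^2\le C_0\,\tau^{1/m}D^2 .
\]
\end{lemma}

\begin{proof}
$\bullet$ \emph{First step.} We show that
\begin{equation}\label{besov}
\int_0^3|p(t+s)-p(t)|^2\,dt\le Cs^{1+1/m}D^2\qquad(0<s\le1).
\end{equation}
If $n=1$, then $\dot p=(\partial_tz-\partial_xz)(\cdot,L)+u$. By transport along characteristics, the squared $L^2$ norm of the first term over a time interval of length $L$ is at most $2D^2$. So $\|\dot p\|_{L^2(0,4)}\le CD$, which gives \eqref{besov}.

Let $n\ge2$. Set $f(t)=z(t+s)-z(t)$, $\mathcal Q=(0,3)\times\Omega$ and $\Sigma=(0,3)\times\Gamma_1$. Then $f$ solves the wave equation, and
\[
\|f(t)\|\le sD,\qquad\|(f,\partial_tf)(t)\|_H\le2D,\qquad\|\partial_\nu f\|_{L^2(\Sigma)}\le CD .
\]
Let $r=\operatorname{dist}(\cdot,\Gamma_1)$ and $\partial_rf=\nabla r\cdot\nabla f$. By \eqref{smooth}, there is $\eta_0\le1$ such that the collar $\{x\in\overline\Omega:r\le2\eta_0\}$ avoids $\Gamma_0$ and carries normal coordinates, and $r$ is $C^2$ on it.

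Take a smooth $\chi\ge0$, equal to $1$ on $[0,\eta_0]$ and supported in $[0,2\eta_0)$. For $0<\eta\le\eta_0$, put $a(r)=\chi(r)\tanh(r/\eta)$. Then
\begin{gather*}
a(0)=a''(0)=0,\qquad a'(0)=1/\eta,\qquad \|a^{(i)}\|_\infty\le C\eta^{-i}\quad(0\le i\le3),\\
a'\ge1/(3\eta)\ \text{ on }[0,\eta],\qquad a'\ge-C\ \text{ everywhere}.
\end{gather*}
Multiplying the equation by $a\,\partial_rf+\frac12a'f$ and integrating by parts gives
\begin{align*}
\int_{\mathcal Q}a'(\partial_rf)^2={}&-\Big[\int_\Omega\partial_tf\,\big(a\,\partial_rf+\tfrac12a'f\big)\Big]_0^3
+\int_{\mathcal Q}a\Big(\frac{\Delta r}{2}\big(\nabla f\cdot\nabla f-(\partial_tf)^2\big)-\nabla^2r(\nabla f,\nabla f)\Big)\\
&+\frac14\int_{\mathcal Q}(a'''+a''\Delta r)f^2+\frac1{2\eta}\int_\Sigma f\,\partial_\nu f .
\end{align*}
This identity is valid at finite energy. Indeed, $a'f$ is an admissible test function in the weak formulation. For the other multiplier, cut off the field $a\nabla r$ at distance $\eps$ from $\Gamma_1$ and mollify $f$ in space. Since $a(0)=0$, the gradients of the truncated fields stay bounded as $\eps\to0$, and dominated convergence applies.

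The identity implies
\[
\frac1\eta\int_{\mathcal Q\cap\{r<\eta\}}(\partial_rf)^2\le C\Big(1+\frac{s^2}{\eta^3}\Big)D^2+\frac C\eta D\,\|f\|_{L^2(\Sigma)} .
\]
Integrating along normal segments of length $\eta$, we deduce
\[
\|f\|_{L^2(\Sigma)}^2\le\frac C\eta\int_{\mathcal Q}f^2+C\eta\int_{\mathcal Q\cap\{r<\eta\}}(\partial_rf)^2
\le C\Big(\frac{s^2}{\eta}+\eta^2\Big)D^2+C\eta D\,\|f\|_{L^2(\Sigma)} .
\]
Young's inequality and the choice $\eta=\eta_0s^{2/3}$ give \eqref{besov}.

\medskip\noindent
$\bullet$ \emph{Second step.} Let $p_\ell(t)=\ell^{-1}\int_t^{t+\ell}p$. For $t\in[t_k,t_k+\tau]$ and $\ell\le\tau$, the Cauchy--Schwarz inequality gives
\begin{align*}
|p_{2\ell}(t)-p_\ell(t)|^2&\le\frac1{4\ell}\int_{t_k}^{t_k+2\tau}|p(t'+\ell)-p(t')|^2\,dt',\\
|p_\tau(t)-p_\tau(t_k)|^2&\le\frac1\tau\int_{t_k}^{t_k+\tau}|p(t'+\tau)-p(t')|^2\,dt' .
\end{align*}
Almost every time belongs to at most two of the intervals $[t_k,t_k+2\tau]$. By \eqref{besov}, the sums over $k$ of the right-hand sides are at most $C\ell^{1/m}D^2$ and $C\tau^{1/m}D^2$, respectively. Since $p$ is continuous, $p=p_\tau+\sum_{i\ge1}(p_{\ell_i}-p_{2\ell_i})$ with $\ell_i=2^{-i}\tau$. Minkowski's inequality in the index $k$ and the convergence of $\sum_i2^{-i/(2m)}$ finish the proof.
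\end{proof}

\begin{thebibliography}{99}

\bibitem{BBELL} N.~Baloul, L.~Baudouin, S.~Ervedoza, T.~Liard and P.~Lissy. Observer-based event-triggered control of infinite-dimensional linear systems. arXiv:2610.37069, 2026.

\bibitem{BLR} C.~Bardos, G.~Lebeau and J.~Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.

\bibitem{BHT} A.~Barnett, A.~Hassell and M.~Tacy. Comparable upper and lower bounds for boundary values of Neumann eigenfunctions and tight inclusion of eigenvalues. \emph{Duke Math. J.} 167 (2018), 3059--3114.

\bibitem{BE} L.~Baudouin and S.~Ervedoza. Event triggered control and exponential stability for infinite dimensional linear systems. arXiv:2508.06144, 2025.

\bibitem{BMTV} L.~Baudouin, S.~Marx, S.~Tarbouriech and J.~Valein. Event-triggered boundary damping of a linear wave equation. arXiv:2303.00381, 2023.

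\bibitem{CS} J.~E.~Colgate and G.~G.~Schenkel. Passivity of a class of sampled-data systems: application to haptic interfaces. \emph{J. Robotic Systems} 14 (1997), 37--47.

\bibitem{Daf} C.~M.~Dafermos. The second law of thermodynamics and stability. \emph{Arch. Rational Mech. Anal.} 70 (1979), 167--179.

\bibitem{Dav} E.~B.~Davies. \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.

\bibitem{EGMP} N.~Espitia, A.~Girard, N.~Marchand and C.~Prieur. Event-based control of linear hyperbolic systems of conservation laws. \emph{Automatica} 70 (2016), 275--287.

\bibitem{Gri} P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{KZ} V.~Komornik and E.~Zuazua. A direct method for the boundary stabilization of the wave equation. \emph{J. Math. Pures Appl.} 69 (1990), 33--54.

\bibitem{KBT} F.~Koudohode, L.~Baudouin and S.~Tarbouriech. Event-based control of a damped linear wave equation. \emph{Automatica} 146 (2022), 110627.

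\bibitem{RD} B.~Rathnayake and M.~Diagne. Global exponential stabilization of $2\times2$ linear hyperbolic PDEs via dynamic event-triggered backstepping control. \emph{Automatica} 183 (2026), 112617.

\bibitem{SF} A.~Selivanov and E.~Fridman. Event-triggered $H_\infty$ control: a switching approach. \emph{IEEE Trans. Automat. Control} 61 (2016), 3221--3226.

\bibitem{Tab} P.~Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. \emph{IEEE Trans. Automat. Control} 52 (2007), 1680--1685.

\bibitem{Tat} D.~Tataru. On the regularity of boundary traces for the wave equation. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 26 (1998), 185--206.

\bibitem{TW} M.~Tucsnak and G.~Weiss. \emph{Observation and Control for Operator Semigroups}. Birkh\"auser, 2009.

\bibitem{WCWWK} S.~Wang, Y.~Cheng, Y.~Wu, Y.~Wu and W.~Kang. Boundary stabilization for the Rayleigh beam system under event-triggered controls. arXiv:2605.18520, 2026.

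\end{thebibliography}

\end{document}
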